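\documentclass[12pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Kl}{\mathrm{Kl}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}

\title{Deterministic free convolution for algebraic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

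\begin{document}
\maketitle

\begin{abstract}
Free convolution predicts the spectrum of a sum of matrices, and is normally justified by randomness. In their work on the theta function, Feige and Grinberg asked for a version in which both matrices are deterministic. We give one for \emph{algebraic matrices}. These are families of matrices of bounded norm, over the extensions of a finite field, whose entries are exponential sums or other trace functions.

We prove that Hermitian algebraic matrices that each obey the standard semicircle law are asymptotically free, unless two of them have asymptotically commuting squares. One mixed moment per pair decides the matter, and its limit can only be $3$, $4$ or $14$. We also consider matrices indexed by the field itself, with algebraic eigenbases and with eigenvalues governed by connected Sato--Tate groups. Two such matrices either have asymptotically the same eigenbasis or are asymptotically free. Both results follow from a rigidity theorem for noncommutative random variables with integer moments. As applications we determine the limiting spectra of several explicit matrices, including an entry-wise product with the Paley matrix. The results concern the bulk of the spectrum. We show that under the same hypotheses the largest eigenvalue need not stick to the bulk.
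\end{abstract}

\tableofcontents

\section{Introduction}

The spectra of two Hermitian matrices do not determine the spectrum of their sum. There are two standard situations in which it can be computed. If the matrices have a common eigenbasis, their eigenvalues add. If they are asymptotically free, the limiting spectrum of the sum is the free convolution of the two limiting spectra. Freeness is usually proved by averaging over a random choice of one of the matrices.

Feige and Grinberg~\cite{FG25} met a situation in which there is no such choice to average over. To bound the Lov\'asz theta function of a graph with $\pm1$ adjacency matrix $A_G$, they add a function of $A_G$ to an entry-wise product $Z\circ A_G$, where $Z$ is another function of $A_G$. Both summands are determined by the graph. In their experiments $Z\circ A_G$ obeys a semicircle law, the two eigenbases have small inner products, and the spectrum of the sum matches the free convolution. Among the questions that their work raises, they single out that of extending free convolution to pairs of deterministic matrices, under a suitable restriction on their correlations. The theta function of $G_{n,1/2}$ has since been shown to be $(1+o(1))\sqrt n$ by Potechin and Xu~\cite{PX26}. That proof uses the randomness of the graph.

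For arbitrary deterministic matrices, semicircle laws and small inner products do not imply freeness (see Section~\ref{sec:discussion}). However, the standard explicit pseudorandom graphs are not arbitrary: they are defined by polynomials over finite fields. The goal of this paper is to show that for matrices of this origin, simple tests of this kind do imply freeness, to all orders.

\subsection{Background on free convolution}

For a matrix $M$ of order $n$, write $\tau(M)=\frac1n\tr M$ and $\|M\|_2=\tau(M^*M)^{1/2}$. The operator norm is $\|M\|$. All sequences of matrices in the following definitions have bounded operator norm.

A sequence of Hermitian matrices \emph{obeys the standard semicircle law} if its empirical spectral distribution converges to $\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$. The orthonormal polynomials of this law are $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. They have integer coefficients, and
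\begin{equation}\label{eq:cheb}
U_k^2=U_0+U_2+\dots+U_{2k},\qquad \max_{[-2,2]}|U_k|=U_k(2)=k+1.
\end{equation}

\begin{definition}
Let $\cA_1,\dots,\cA_r$ be unital $*$-algebras of sequences of matrices, on each of which $\tau$ converges. They are \textbf{asymptotically free} if $\tau(M_1\cdots M_k)\to0$ whenever $M_s\in\cA_{i_s}$, $\tau(M_s)\to0$, and $i_s\ne i_{s+1}$ for all $s$. Matrices are asymptotically free if the algebras that they generate are.
\end{definition}

Freeness determines the limits of all mixed moments. In particular, if $A$ and $B$ are Hermitian and asymptotically free, and $f,g$ are continuous real functions, then the spectrum of $f(A)+g(B)$ converges to the free convolution of the limiting spectra of $f(A)$ and $g(B)$~\cite{V91,MS17}.

\subsection{Algebraic matrices}\label{sec:alg}

Fix a finite field $\F_{q_0}$ and let $q=q_0^m$. Unless stated otherwise, limits are taken as $m\to\infty$. Characters of $\F_{q_0}$ are extended to $\F_q$ through the trace or the norm. The functions to keep in mind are the exponential sums
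\begin{equation}\label{eq:expsum}
t(x)=\pm q^{-e/2}\sum_{z\in\F_q^s:\ h_1(x,z)=\dots=h_l(x,z)=0}\psi\big(f(x,z)\big)\prod_{j}\chi_j\big(g_j(x,z)\big).
\end{equation}
Here $e$ is an integer, $\psi$ is an additive character, the $\chi_j$ are multiplicative characters, and $f,g_j,h_j$ are polynomials over $\F_{q_0}$.

\begin{definition}\label{def:alg}
An \textbf{algebraic function} on a variety $X$ over $\F_{q_0}$ is a sequence of functions $X(\F_q)\to\C$ that is a finite integer combination of functions $\alpha^m t_{\cF}$. Here $\alpha\in\C$, $|\alpha|$ is an integer power of $\sqrt{q_0}$, and $t_\cF$ is the trace function of a mixed $\ell$-adic sheaf on $X$. (We fix a prime $\ell\nmid q_0$ and an isomorphism $\overline{\mathbb Q}_\ell\cong\C$.)

An \textbf{algebraic matrix} of order $n=q^d$ is an algebraic function $M(x,y)$ of $x,y\in\F_q^d$ whose operator norm is bounded as $m\to\infty$.
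\end{definition}

The sums~\eqref{eq:expsum} are algebraic functions. The basic example of an algebraic matrix is the Paley matrix $\chi(x-y)/\sqrt q$. From now on $\chi$ is the quadratic character and $\psi$ is a nontrivial additive character.

We also need a class of eigenvalue distributions. Let $\cF$ be a lisse sheaf on a dense open subset of the affine line, pure of weight $0$. We say that $\cF$ has a \textbf{connected Sato--Tate group} if its arithmetic and geometric monodromy groups are the same connected group $G$. For a representation $\rho$ of $G$, let $D_\rho$ be the diagonal matrix of order $q$ whose entries are the values of the trace function of $\rho(\cF)$. The entries at the finitely many remaining points are immaterial, and we take them to be $0$. An example with $G=\SL_2$ is given, up to sign, by the Kloosterman sums $\Kl(x)=q^{-1/2}\sum_{u\neq0}\psi(u+x/u)$; see~\cite{K88}.

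\subsection{Our results}

The first result makes no assumption on eigenvectors.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_r$ be Hermitian algebraic matrices of the same order, each obeying the standard semicircle law. For $i\ne j$, the moment $\tau(A_i^2A_j^2A_i^2A_j^2)$ converges to a limit $\kappa_{ij}\in\{3,4,14\}$, and the following hold.
\begin{enumerate}
\item If $\kappa_{ij}=14$ then $\|A_i^2-A_j^2\|_2\to0$. If $\kappa_{ij}=4$ then $\|A_i^2A_j^2-A_j^2A_i^2\|_2\to0$.
\item If $\kappa_{ij}=3$ for all $i\neq j$, then $A_1,\dots,A_r$ are asymptotically free. Every mixed moment is within $O(q^{-1/2})$ of its limit.
\item If no $\kappa_{ij}$ equals $14$, then all mixed moments of $A_1^2,\dots,A_r^2$ converge. Their limits depend only on the graph of pairs with $\kappa_{ij}=4$.
\end{enumerate}
\end{theorem}

Thus one moment of degree eight per pair replaces the infinitely many conditions in the definition of freeness. In particular, pairwise freeness implies joint freeness. The limit in part~3 is the mixture of classical and free independence studied in~\cite{M04,SW16}.

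The second result concerns the eigenvector test used in~\cite{FG25}. For a matrix $V$ of order $n$, put
\[ I(V)=\frac1n\sum_{x,y}|V(x,y)|^4 .\]
If $V$ is the matrix of inner products between two orthonormal bases, then $I(V)\le1$. In this case $I(V)\to1$ says that the bases are asymptotically the same: all but $o(n)$ vectors of each have an inner product of modulus $1-o(1)$ with a vector of the other.

\begin{theorem}\label{thm:bases}
Let $V_1,\dots,V_r$ be unitary algebraic matrices of order $q$. Let $\cF_1,\dots,\cF_r$ have connected Sato--Tate groups, with associated diagonal matrices $D_{i,\rho}$. For $i\ne j$, $I(V_i^*V_j)$ tends to $0$ or to $1$. If it tends to $0$ for all $i\neq j$, then the $r$ algebras generated by the families $\{V_iD_{i,\rho}V_i^*\}_\rho$ are asymptotically free. Every mixed moment is then within $O(q^{-1/2})$ of its limit.
\end{theorem}

For two such matrices, a common eigenbasis and freeness are therefore the only possibilities. To obtain freeness it is enough that all inner products between the eigenbases have modulus at most $0.99$.

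Theorem~\ref{thm:bases} is also an estimate for exponential sums in many variables. Let $V_1$ be the identity and $V_2$ the Fourier matrix. Let $t_1,\dots,t_k$ be trace functions of nontrivial irreducible representations of the group of $\cF_1$, and let $u_1,\dots,u_k$ be the same for $\cF_2$. With $x_{k+1}=x_1$, the theorem gives
\[
\sum_{x,\xi\in\F_q^k}\ \prod_{s=1}^k t_s(x_s)\,u_s(\xi_s)\,\psi\big(\xi_s(x_s-x_{s+1})\big)=O(q^{k+1/2}).
\]
For every $k$, this is within a factor $\sqrt q$ of square root cancellation.

Both theorems come from a statement with no finite fields in it, Theorem~\ref{thm:rigid}. Its simplest case is the following.

\begin{theorem}\label{thm:integer}
Let $a_1,\dots,a_r$ be standard semicircular elements of a von Neumann algebra with a faithful normal tracial state. Suppose that all their mixed moments are integers. If no two of $a_1^2,\dots,a_r^2$ commute, then $a_1,\dots,a_r$ are free.
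\end{theorem}

\subsection{Applications to explicit graphs}\label{sec:apps}

The hypotheses above refer to the extensions of one field. The conclusions can nevertheless be used for prime fields, because of the following uniformity.

\begin{proposition}\label{prop:uniform}
Suppose that the entries of some algebraic matrices are sums of at most $L$ expressions~\eqref{eq:expsum}, in which the numbers of variables, the numbers of polynomials and their degrees are at most $L$. Suppose that a mixed moment of degree $k$ converges as $m\to\infty$. Then for every $m\ge1$ it is within $C(L,k)\,q^{-1/2}$ of its limit. The constant does not depend on the field.
\end{proposition}

In the next three corollaries $q=p$ is a prime that tends to infinity. The first says that an explicit relabelling of a graph can replace a random one. Let $A(x,y)=\chi((x-y)^2-1)$. Apart from three entries per row, this is the $\pm1$ adjacency matrix of a graph of density about $\frac12$. Let $\pi_c$ be the permutation $x\mapsto1/(x+c)$, with $\pi_c(-c)=0$, and put $A_c(x,y)=A(\pi_c(x),\pi_c(y))$.

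\begin{corollary}\label{cor:relabel}
For fixed $r$ and any distinct $c_1,\dots,c_r\in\F_p$, the matrices $A_{c_i}/\sqrt p$ obey the standard semicircle law and are asymptotically free. Hence their mixed moments have the same limits as those of the normalized $\pm1$ adjacency matrices of $r$ independent samples from $G_{p,1/2}$.
\end{corollary}

For $p\equiv1\pmod4$, let $H(x,y)=\chi(x-y)$ be the $\pm1$ adjacency matrix of the Paley graph, and let $S=H/\sqrt p$. The second corollary replaces a random set of vertices by an explicit one.

\begin{corollary}\label{cor:subgraph}
Fix an interval $J\subseteq[-2,2]$ of positive length. The coordinate projection onto $\{x:\Kl(x)\in J\}$ is asymptotically free from $S$. Hence the subgraph of the Paley graph induced on this set has the Kesten--McKay limiting spectrum known for random induced subgraphs of the same density~\cite{MMP21,Ku23}.
\end{corollary}

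The third is an explicit instance of the semicircle law for an entry-wise product, a property that~\cite{FG25} take as an assumption for their matrices. The variance is the one predicted by the Frobenius norm of $Z$.

\begin{corollary}\label{cor:hadamard}
Let $\Pi$ be the coordinate projection onto the common neighbors of $0$ and $1$ in the Paley graph, and let $Z=S(4\Pi-\mathrm{Id})S$. The spectrum of $Z\circ H$ converges to the semicircle law of variance $3$.
\end{corollary}

Feige and Grinberg also need the largest eigenvalue to stick to the bulk. This does not follow from the hypotheses of our theorems.

\begin{proposition}\label{prop:edge}
Fix a prime $p\ge5$ and let $q=p^{2k}$, with $k\to\infty$. The matrices $A_c/\sqrt q$, for $c=0,\dots,4$, have norm at most $2$, obey the standard semicircle law, and are asymptotically free. The limiting spectrum of their sum is supported on $[-2\sqrt5,2\sqrt5]$, but its largest eigenvalue is at least $5-o(1)$.
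\end{proposition}

\subsection{Related work}

Asymptotic freeness of independent random matrices is due to Voiculescu~\cite{V91}. Anderson and Farrell~\cite{AF14} showed that much less randomness suffices, such as random signed permutations combined with a Hadamard matrix. Wang, Lau and Zhou~\cite{WLZ26} derandomize matrix concentration inequalities from free probability, by algorithms that search for a good outcome. Gorini, Jones, Kunisky and Pesenti~\cite{GJKP26} study universality of first order methods on deterministic matrices. Our theorems are criteria that apply to given matrices.

Kunisky~\cite{Ku23} conjectured that the Paley matrix is asymptotically free from the projection onto a common neighborhood, and proved this for the neighborhood of one vertex. He also pointed out that few deterministic free pairs are known. His projections have finite monodromy, so that conjecture lies outside our hypotheses and we do not address it.

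For commuting matrices, the relevant theory is the equidistribution theory of Deligne~\cite{D80} and Katz~\cite{K88,K12}. We use it for the laws of the individual matrices. Forey, Fres\'an, Kowalski and Wigderson~\cite{FFKW25} use it to construct explicit graphs with a semicircle spectrum. In that theory, pairwise conditions imply joint independence by the Goursat--Kolchin--Ribet criterion~\cite[\S1.8]{K90}. Theorem~\ref{thm:main} may be viewed as a noncommutative counterpart.

The closest relatives of Theorem~\ref{thm:integer} that we know of come from subfactor theory. Bisch and Jones~\cite{BJ97} introduced free compositions of subfactors. Liu~\cite{L15} and Izumi, Morrison and Penneys~\cite{IMP16} studied the quotients of free products of certain small fusion categories, by looking at the first coincidence between alternating words. We follow the same strategy. In those finite cases there are exceptional quotients that are neither free nor commuting. We rule such quotients out when the laws have no atoms, using an averaging argument due to Popa~\cite{P83}.

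\subsection{Our approach}

A mixed moment of algebraic matrices is an exponential sum in many variables. Proving that it tends to $0$ requires almost square root cancellation, typically on a very singular variety. We do not study these varieties. Instead we argue as follows.

\begin{enumerate}
\item By the trace formula, the average over $m$ of every mixed moment is an integer. Hence two products of algebraic matrices that both have $\|\cdot\|_2$ norm $1$ are either orthogonal or equal up to sign. This is a form of the familiar quasi-orthogonality of trace functions.
\item We expand in orthonormal polynomials, called letters, and show by induction that every alternating word has norm $1$. By step~1, the first failure gives an exact relation $cX=\pm Xc'$, where $c,c'$ are letters and $X$ is a shorter word.
\item This relation makes $XX^*$ commute with $c$. Since $c$ has a continuous law, $XX^*$ is then uncorrelated with the algebra from which the first letter $y$ of $X$ is taken.
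\item On the other hand, the induction hypothesis shows that $XX^*$ is positively correlated with $yy^*$. This is a contradiction.
\end{enumerate}

Appendix~\ref{app:rigid} carries out steps~2--4 and proves Theorem~\ref{thm:integer}. Appendix~\ref{app:alg} carries out step~1 and proves Theorem~\ref{thm:main} and Proposition~\ref{prop:uniform}. Appendix~\ref{app:bases} proves Theorem~\ref{thm:bases}, and Appendix~\ref{app:apps} treats the applications.

\subsection{Discussion}\label{sec:discussion}

The main hypotheses cannot simply be dropped.

\begin{enumerate}
\item Take the direct sum of a commuting semicircular pair and a free semicircular pair of the same order. The resulting matrices are semicircular and not free, and their squares do not commute. So Theorem~\ref{thm:main} needs the matrices to be algebraic.
\item The matrix $\diag(\psi(x))$ and its conjugate by the Fourier matrix commute up to a scalar, so they are not free. So Theorem~\ref{thm:bases} fails for finite Sato--Tate groups.
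\item On $\F_q^2$, multiplication by $\Kl(x_1)$ commutes with the Fourier multiplier $\Kl(\xi_2)$. Both obey the semicircle law, and all inner products between the standard basis and the Fourier basis have modulus $n^{-1/2}$. So Theorem~\ref{thm:bases}, unlike Theorem~\ref{thm:main}, needs $d=1$.
\end{enumerate}

Theorem~\ref{thm:integer} applies wherever moments count something. For example, it applies to self-dual objects with the fusion rules of $\mathrm{SU}(2)$ in a unitary tensor category, where a moment is the multiplicity of the unit object.

We do not obtain a new bound on the theta function. Such a bound needs the largest eigenvalue, and Proposition~\ref{prop:edge} shows that this requires further input. The obstruction there is a subfield. We do not know whether the largest eigenvalue sticks to the bulk over prime fields. We also do not have a general method for proving that a single algebraic matrix obeys the semicircle law. Our results take the individual laws as input.

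\appendix

\section{Freeness from integer moments}\label{app:rigid}

In this appendix, $\cM$ is a von Neumann algebra with a faithful normal tracial state $\tau$. We put $\langle x,y\rangle=\tau(y^*x)$ and $\|x\|_2=\langle x,x\rangle^{1/2}$, and call $x$ a unit vector if $\|x\|_2=1$. We fix a unital subring $R\subseteq\cM$, closed under adjoints, such that
\[\tau(R)\subseteq\Z.\]
The inner product of two unit vectors in $R$ is an integer of modulus at most $1$. By the equality case of Cauchy--Schwarz,
\begin{equation}\label{eq:dich}
\text{two unit vectors in $R$ are either orthogonal or equal up to sign.}
\end{equation}

\begin{definition}
An \textbf{alphabet} is a set $\cL\subset R$, closed under adjoints, whose members are called \textbf{letters}, such that:
\begin{enumerate}
\item the letters are orthonormal and have trace $0$;
\item the complex span $\cA$ of $\{1\}\cup\cL$ is an algebra;
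\item for every $c\in\cL$, the spectral distribution of $cc^*$ has no atoms.
\end{enumerate}
Two alphabets $\cL,\cL'$ \textbf{commute} if every letter of one commutes with, and is orthogonal to, every letter of the other. They are \textbf{separated} if there is no relation
\[c=\pm y,\qquad cy=\pm yc',\qquad\text{or}\qquad yc=\pm cy'\]
with $c,c'\in\cL$ and $y,y'\in\cL'$.
\end{definition}

Let $\cL_1,\dots,\cL_r$ be alphabets, every two of which commute or are separated, and let $\cA_1,\dots,\cA_r$ be their algebras. A word $c_1\cdots c_k$, with $c_s\in\cL_{i_s}$, is \textbf{reduced} if whenever $s<t$ and $i_s=i_t$, there is $u$ with $s<u<t$ such that $\cL_{i_u}$ is separated from $\cL_{i_s}$. This depends only on the indices $i_s$. If all pairs are separated, it just means that consecutive indices differ.

\begin{theorem}\label{thm:rigid}
Let $\cL_1,\dots,\cL_r$ be alphabets, every two of which commute or are separated. Then $\tau(uX)=0$ for every nonempty reduced word $X$ and every unitary $u\in R$. In particular, if all pairs are separated, then $\cA_1,\dots,\cA_r$ are free.
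\end{theorem}

The last assertion is the case $u=1$, because the letters of $\cL_i$ span the elements of trace $0$ in $\cA_i$.

\subsection{Two alphabets}

\begin{lemma}\label{lem:relation}
Let $c,c',X\in R$, and suppose that $cX$, $Xc'$, $c^*X$ and $Xc'^*$ are unit vectors. If $cX=\pm Xc'$, then $cc^*$ commutes with $XX^*$.
\end{lemma}

\begin{proof}
Write $cX=\epsilon Xc'$. By the trace property,
\[\langle c^*X,Xc'^*\rangle=\tau(c'X^*c^*X)=\overline{\tau(X^*cXc'^*)}=\overline{\langle cX,Xc'\rangle}=\epsilon.\]
Hence $c^*X=\epsilon Xc'^*$. It follows that
\[cXX^*=\epsilon Xc'X^*=X(\epsilon Xc'^*)^*=X(c^*X)^*=XX^*c.\]
Taking adjoints shows that $c^*$ also commutes with $XX^*$.
\end{proof}

Suppose that no letter of $\cL$ equals a letter of $\cL'$ up to sign. By~\eqref{eq:dich} the two alphabets are orthogonal, so
\begin{equation}\label{eq:two}
\tau(ab)=\tau(a)\tau(b)\qquad(a\in\cA,\ b\in\cA').
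\end{equation}
For $c\in\cL$ and $y\in\cL'$ this gives $\|cy\|_2^2=\tau(c^*c\,yy^*)=1$, and likewise $\|yc\|_2=1$.

\begin{lemma}\label{lem:criterion}
If $cc^*$ and $yy^*$ fail to commute for all $c\in\cL$ and $y\in\cL'$, then $\cL$ and $\cL'$ are separated.
\end{lemma}

\begin{proof}
A relation $c=\pm y$ would give $cc^*=yy^*$. So~\eqref{eq:two} holds, and all words $cy$ and $yc$ are unit vectors. Lemma~\ref{lem:relation} excludes the other two relations.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\cL$ and $\cL'$ be separated, and let $c\in\cL$. If $z\in\cM$ commutes with $cc^*$, then $\tau(zb)=0$ for every $b\in\cA'$ of trace $0$.
\end{lemma}

\begin{proof}
We may assume that $b=y$ is a letter. For $c_1,c_2\in\cL$, the unit vectors $c_1y$ and $yc_2^*$ are not equal up to sign. By~\eqref{eq:dich}, $\tau(y^*c_1yc_2)=0$. Together with~\eqref{eq:two}, this gives
\[\tau(y^*a_1ya_2)=\tau(a_1)\tau(a_2)\qquad(a_1,a_2\in\cA).\]
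Both sides are normal in each variable, so the identity extends to the von Neumann algebra generated by $\cA$.

Fix $k$. Since the law of $cc^*$ has no atoms, there are orthogonal spectral projections $e_1,\dots,e_k$ of $cc^*$, each of trace $1/k$. They commute with $z$, so $\tau(zy)=\tau(z\sum_se_sye_s)$. Moreover,
\[\Big\|\sum_se_sye_s\Big\|_2^2=\sum_s\tau(y^*e_sye_s)=\frac1k.\]
Thus $|\tau(zy)|\le\|z\|_2/\sqrt k$ for every $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

We prove the following statement by induction on $k$.

\begin{quote}
$(P_k)$\quad Let $X$ be a reduced word of length at most $k$, and suppose that $cX$ is reduced for $c\in\cL_i$. Then $\tau(X^*aX)=\tau(a)$ for all $a\in\cA_i$.
\end{quote}

Statement $(P_0)$ is trivial. Assume $(P_{k-1})$. Let $X=yX_1$ be any nonempty reduced word of length at most $k$, with first letter $y$. Apply $(P_{k-1})$ to $X_1$, first with $a=y^*y$ and then with $a=y^*(yy^*-1)y$. We get
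\begin{equation}\label{eq:positive}
\|X\|_2=1,\qquad \tau\big((yy^*-1)XX^*\big)=\tau\big((yy^*)^2\big)-1>0.
\end{equation}
The inequality holds because $yy^*$ has mean $1$ and is not constant.

\medskip\noindent\emph{Claim.} There is no relation $cY=\pm Yc'$ in which $c,c'$ are letters, $Y$ has length at most $k-1$, and the word $cYc'$ is reduced.

\medskip
Suppose otherwise, and take such a relation with $Y$ as short as possible. Let $c\in\cL_i$. If $Y$ is empty, then $c=\pm c'$ for letters of two different alphabets. This is excluded both for commuting and for separated alphabets. So $Y=yY_1$, where $y\in\cL_j$ and $j\ne i$. There are two cases.

Suppose that $\cL_i$ and $\cL_j$ commute. Then $y\,(cY_1\mp Y_1c')=0$. The law of $y^*y$ has no atom at $0$, so $y$ is injective, and $cY_1=\pm Y_1c'$. The word $cY_1c'$ is still reduced. Indeed, the only letter to the left of $y$ was $c$, and the alphabet of $y$ is not separated from that of $c$. This contradicts the minimality of $Y$.

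Suppose that $\cL_i$ and $\cL_j$ are separated. The words $cY$, $Yc'$, $c^*Y$ and $Yc'^*$ are reduced and have length at most $k$, so they are unit vectors by~\eqref{eq:positive}. By Lemma~\ref{lem:relation}, $YY^*$ commutes with $cc^*$. Lemma~\ref{lem:average}, with $b=yy^*-1$, gives $\tau((yy^*-1)YY^*)=0$. This contradicts~\eqref{eq:positive}, and the claim follows.

\medskip
We now prove $(P_k)$. Let $X$ have length $k$. The case $a=1$ is in~\eqref{eq:positive}, so let $a=c\in\cL_i$. Write $X=Yw$, with last letter $w\in\cL_j$. Expand $ww^*=1+\sum_{c'}\lambda_{c'}c'^*$ as a finite sum over letters $c'\in\cL_j$. Then
\[\tau(X^*cX)=\tau(Y^*cY\,ww^*)=\tau(Y^*cY)+\sum_{c'}\lambda_{c'}\langle cY,Yc'\rangle .\]
The first term is $0$ by $(P_{k-1})$. Each word $cYc'$ is reduced, since it has the same indices as $cX$. The vectors $cY$ and $Yc'$ are unit vectors by~\eqref{eq:positive}. By the claim and~\eqref{eq:dich}, they are orthogonal. This proves $(P_k)$, and so~\eqref{eq:positive} holds for all nonempty reduced words.

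Finally, suppose that $\tau(uX)\neq0$ for such a word $X$ and a unitary $u\in R$. By~\eqref{eq:dich}, $X=\pm u^*$, so $XX^*=1$. Then $\tau((yy^*-1)XX^*)=0$, contradicting~\eqref{eq:positive}. \qed

\subsection{Semicircular elements}

For a standard semicircular element $a\in R$, write $a_{(k)}=U_k(a)$. A nonconstant polynomial of a semicircular variable has no atoms. Hence
\[\cL(a)=\{a_{(k)}:k\ge1\}\qquad\text{and}\qquad\cL^{\rm ev}(a)=\{a_{(2k)}:k\ge1\}\]
are alphabets. Their algebras are generated by $a$ and by $a^2$, respectively.

\begin{lemma}\label{lem:descend}
Let $a,b\in R$ be standard semicircular, possibly equal. Let $x\in R$ satisfy $\tau(x^*f(a)x)=\tau(f(a))$ and $\tau(xf(b)x^*)=\tau(f(b))$ for every polynomial $f$. If $a_{(k)}x=\pm xb_{(l)}$ for some $k,l\ge1$, then $a^2x=xb^2$.
\end{lemma}

\begin{proof}
Applying the relation twice gives $a_{(k)}^2x=xb_{(l)}^2$. By~\eqref{eq:cheb},
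\[\sum_{s=0}^ka_{(2s)}x=\sum_{t=0}^lxb_{(2t)} .\]
By the hypothesis on $x$, each side is a sum of orthonormal vectors in $R$. The vector $a_{(2)}x$ has inner product $1$ with the left side. So by~\eqref{eq:dich}, $a_{(2)}x=\epsilon xb_{(2t)}$ for some $t$ and some sign $\epsilon$.

Therefore $f(a_{(2)})x=xf(\epsilon b_{(2t)})$ for every polynomial $f$. Taking the inner product with $x$ shows that $a_{(2)}$ and $\epsilon b_{(2t)}$ have the same law. The support of the first law is $[-1,3]$. By~\eqref{eq:cheb}, the support of the second contains $\epsilon(2t+1)$ and no point of larger modulus. Hence $t=1$ and $\epsilon=1$. Since $U_2=x^2-1$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:three}
For standard semicircular $a,b\in R$, one of the following holds.
\begin{enumerate}
\item $a^2=b^2$.
\item The alphabets $\cL^{\rm ev}(a)$ and $\cL^{\rm ev}(b)$ commute.
\item $a^2b^2\ne b^2a^2$, and the alphabets $\cL(a)$ and $\cL(b)$ are separated.
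\end{enumerate}
\end{lemma}

\begin{proof}
If $a_{(k)}=\pm b_{(l)}$ for some $k,l\geq1$, then Lemma~\ref{lem:descend} with $x=1$ gives case~1. Otherwise~\eqref{eq:two} holds for $\cL(a)$ and $\cL(b)$. If $a^2$ and $b^2$ commute, we are in case~2.

Suppose that they do not commute, and that $a_{(k)}b_{(j)}=\pm b_{(j)}a_{(l)}$ for some $j,k,l\ge1$. By~\eqref{eq:two}, Lemma~\ref{lem:descend} applies to the pair $(a,a)$ with $x=b_{(j)}$. It gives $b_{(j)}a_{(2)}=a_{(2)}b_{(j)}$. Now apply it to the pair $(b,b)$ with $x=a_{(2)}$. It gives $b^2a_{(2)}=a_{(2)}b^2$, a contradiction. The same argument applies with $a$ and $b$ exchanged, so we are in case~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Let $R$ be the unital ring generated by $a_1,\dots,a_r$. By Lemma~\ref{lem:three}, the alphabets $\cL(a_i)$ are pairwise separated. Apply Theorem~\ref{thm:rigid}.
\end{proof}

\section{Moments of algebraic matrices}\label{app:alg}

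Algebraic functions are closed under sums, products and pullback. They are closed under complex conjugation: after stratifying and filtering we may assume that the sheaf is lisse and pure, and then the conjugate is the trace function of a twist of its dual. They are closed under summation over some of the variables, by the Grothendieck--Lefschetz trace formula and Deligne's theorem that direct images with compact support of mixed sheaves are mixed~\cite[Theorem~3.3.1]{D80}.

Consequently, the algebraic matrices of a given order form a unital ring closed under adjoints. For such a matrix $M$, the sequences $\tau(M)$ and $I(M)$ are algebraic functions on a point. That is, they have the form
\begin{equation}\label{eq:sequence}
s_m=\sum_\alpha n_\alpha\alpha^m,
\end{equation}
where the sum is over finitely many distinct $\alpha$, the $n_\alpha$ are integers, and each $|\alpha|$ is an integer power of $\sqrt{q_0}$. We write $\operatorname{mean}(s)=\lim_N\frac1N\sum_{m\le N}s_m$.

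\begin{lemma}\label{lem:sequence}
Let $s_m$ be a bounded sequence of the form~\eqref{eq:sequence}.
\begin{enumerate}
\item If $|\alpha|>1$ then $n_\alpha=0$. If $|\alpha|=1$ then $n_\alpha=\operatorname{mean}(\alpha^{-m}s_m)$. In particular, $\operatorname{mean}(s)$ is an integer.
\item If $s_m$ converges, then $|s_m-\lim s|\le q^{-1/2}\sum_\alpha|n_\alpha|$ for all $m\ge1$.
\item If $s_m\ge0$ and $\operatorname{mean}(s)=0$, then $s_m\to0$.
\item If $s_m\geq0$ and $\limsup s_m\le1$, then $s_m$ tends to $0$ or to $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct $\alpha$ of modulus $1$, the sequences $\alpha^m$ are orthonormal with respect to the mean. Let $\varrho$ be the largest $|\alpha|$ with $n_\alpha\neq0$. Then $|s_m/\varrho^m|^2$ has positive mean, so $\varrho\le1$. This gives part~1, and also
\[\operatorname{mean}(|s|^2)=\sum_{|\alpha|=1}n_\alpha^2 .\]
If $s_m$ converges, then by part~1 we have $n_1=\lim s$, and $n_\alpha=0$ for all other $\alpha$ of modulus at least $1$. The remaining $\alpha$ have $|\alpha|\le q_0^{-1/2}$. This gives part~2. In part~3, boundedness gives $\operatorname{mean}(s^2)=0$, so no $\alpha$ of modulus $1$ occurs. In part~4, $n_1$ is $0$ or $1$. If it is $0$, use part~3. If it is $1$, then $\operatorname{mean}(s^2)\le1$ shows that no other $\alpha$ of modulus $1$ occurs.
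\end{proof}

We now place algebraic matrices in the setting of Appendix~\ref{app:rigid}. The functional $\bar\tau(M)=\operatorname{mean}(\tau(M))$ is a tracial state on the complex span of the algebraic matrices of a given order. Since their operator norms are bounded, they act as bounded operators in the GNS representation of $\bar\tau$. They generate a von Neumann algebra $\cM$ on which $\bar\tau$ is a faithful normal trace. Let $R$ be the image in $\cM$ of the ring of algebraic matrices. Lemma~\ref{lem:sequence} gives three facts.

\begin{enumerate}
\item[(R1)] $\bar\tau(R)\subseteq\Z$.
\item[(R2)] An algebraic matrix $M$ is $0$ in $R$ if and only if $\|M\|_2\to0$.
\item[(R3)] If $\bar\tau(uM)=0$ for every unitary $u\in R$, then $\tau(M)\to0$.
\end{enumerate}

Here (R1) is part~1 and (R2) is part~3. For (R3), apply part~1 with the unitary algebraic matrices $u=\alpha^{-m}\,\mathrm{Id}$, where $|\alpha|=1$. By (R3), Theorem~\ref{thm:rigid} gives $\tau(X)\to0$ for nonempty reduced words $X$ along all $m$, and not only on average.

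\begin{proof}[Proof of Theorem~\ref{thm:main}]
The images of the $A_i$ in $R$ are standard semicircular. Apply Lemma~\ref{lem:three} to a pair $A=A_i$, $B=A_j$.

In case~1, (R2) gives $\|A^2-B^2\|_2\to0$. So $\tau(A^2B^2A^2B^2)$ tends to the eighth moment of the semicircle law, which is $14$.

In case~2, (R2) gives $\|A^2B^2-B^2A^2\|_2\to0$. Theorem~\ref{thm:rigid} and (R3), applied to the even alphabets, give $\tau(A^4B^4)\to2\cdot2$. So the limit is $4$.

In case~3, Theorem~\ref{thm:rigid} and (R3) show that $A$ and $B$ are asymptotically free. Substitute $A^2=1+U_2(A)$ and $B^2=1+U_2(B)$. In the expansion of $\tau(A^2B^2A^2B^2)$, only the terms $1$, $\tau(U_2(A)^2)$ and $\tau(U_2(B)^2)$ have nonzero limits. So the limit is $3$.

This proves that $\kappa_{ij}$ exists, and proves part~1. If all $\kappa_{ij}$ equal $3$, the alphabets $\cL(A_i)$ are pairwise separated. Part~2 follows from Theorem~\ref{thm:rigid}, (R3) and Lemma~\ref{lem:sequence}(2).

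For part~3, use the alphabets $\cL^{\rm ev}(A_i)$. Two of them commute if $\kappa_{ij}=4$, and are separated if $\kappa_{ij}=3$. In a word that is not reduced, two letters of one alphabet can be brought together by commutations. Their product can then be expanded in that alphabet, which shortens the word. Hence every monomial in the $A_i^2$ equals, in $R$, an integer combination of $1$ and nonempty reduced words. The coefficients depend only on the monomial and on the graph of commuting pairs. By (R2), Theorem~\ref{thm:rigid} and (R3), the moment converges to the coefficient of $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
A mixed moment of degree $k$ is a sum of expressions~\eqref{eq:expsum} without free variables. The number of these expressions, and their numbers of variables, numbers of polynomials and degrees, are bounded in terms of $L$ and $k$. By~\cite[Theorem~12]{K01}, the total dimension of the compactly supported cohomology attached to such a sum is bounded in terms of these parameters alone, independently of the field and the characters. By the trace formula, this bounds $\sum_\alpha|n_\alpha|$ in~\eqref{eq:sequence}. Apply Lemma~\ref{lem:sequence}(2).
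\end{proof}

\section{The eigenbasis criterion}\label{app:bases}

\begin{definition}
A sequence of matrices $M$ of order $q$ is \textbf{flat} if $M=M'+M''$, where all entries of $M'$ are $O(q^{-1/2})$ and $\|M''\|_2\to0$.
\end{definition}

\begin{lemma}\label{lem:flat}
Let $M$ be flat, and let $D,E$ be diagonal matrices of bounded norm. Suppose that the empirical distribution of the entries of $D$ converges to a law without atoms. If $\|EM-MD\|_2\to0$, then $\|M\|_2\to0$.
\end{lemma}

\begin{proof}
Let the entries of $M'$ have modulus at most $K/\sqrt q$, and fix $\eta>0$. The pairs $(x,y)$ with $|E(x,x)-D(y,y)|>\eta$ contribute at most $\eta^{-2}\|EM-MD\|_2^2=o(1)$ to $\|M\|_2^2$. Let $\delta(\eta)$ be the supremum of the limiting measures of discs of radius $2\eta$. In every row, the remaining pairs make up a fraction at most $\delta(\eta)+o(1)$. So they contribute at most $2K^2\delta(\eta)+o(1)$. Since the limiting law has no atoms, $\delta(\eta)\to0$ as $\eta\to0$.
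\end{proof}

\begin{lemma}\label{lem:fourth}
An algebraic matrix $M$ of order $q$ with $I(M)\to0$ is flat.
\end{lemma}

\begin{proof}
On a dense open set $\Omega\subseteq\Aff^2$ we can write $\sqrt q\,M=\sum_jn_jt_{\cG_j}$. Here the $n_j$ are nonzero integers, and the $\cG_j$ are pairwise nonisomorphic irreducible lisse Weil sheaves, each pure of integer weight. (A factor $\alpha^m$ is absorbed as a constant twist.)

For two such sheaves $\cG,\cG'$ of weight $0$, the trace formula and Deligne's theorem show that $q^{-2}\sum_{\Omega(\F_q)}t_\cG\overline{t_{\cG'}}$ is, up to $O(q^{-1/2})$, the trace of the $m$-th power of Frobenius on the geometric coinvariants of $\cG\otimes\cG'^\vee$. By Schur's lemma, its mean over $m$ is $1$ if $\cG\cong\cG'$, and $0$ otherwise.

Let $w$ be the largest weight among the $\cG_j$. It follows that $q^{-w-2}\sum_{\Omega(\F_q)}|\sqrt q\,M|^2$ has positive mean. This expression is at most $q^{-w}\|M\|^2$, so $w\le0$. Thus the entries of $M$ on $\Omega$ are $O(q^{-1/2})$.

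The complement of $\Omega$ has $O(q)$ points over $\F_q$. By Cauchy--Schwarz, its contribution to $\|M\|_2^2$ is at most $q^{-1}\big(O(q)\cdot qI(M)\big)^{1/2}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bases}]
Since $0\le I(V_i^*V_j)\le1$, the first assertion is Lemma~\ref{lem:sequence}(4).

Let $\cF$ have a connected Sato--Tate group $G$. By Deligne's results~\cite[1.3.9, 3.4.1 and 3.5.3]{D80}, $G$ is semisimple, and the Frobenius classes become equidistributed in a maximal compact subgroup of $G$, which is connected. Thus the joint limiting law of the $D_\rho$ is that of the characters of this compact group. A nontrivial irreducible $\rho$ has dimension at least $2$. The squared modulus of its character is then a nonconstant real analytic function, so its law has no atoms. Hence the matrices $V_iD_{i,\rho}V_i^*$, for nontrivial irreducible $\rho$, form an alphabet $\cL_i$ in $R$.

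By Theorem~\ref{thm:rigid}, (R3) and Lemma~\ref{lem:sequence}(2), it is enough to show that $\cL_i$ and $\cL_j$ are separated when $V=V_i^*V_j$ has $I(V)\to0$. By Lemma~\ref{lem:fourth}, $V$ is flat. We work in the basis $V_i$. There the letters of $\cL_i$ are diagonal, and those of $\cL_j$ are $Y_\rho=VD_{j,\rho}V^*$.

\medskip\noindent\emph{Step 1: the diagonal of $Y_\rho$ is negligible.}
The diagonal part $E$ of $Y_\rho$ is an algebraic matrix, and $\|E\|_2^2\le\|Y_\rho\|_2^2\to1$. By Lemma~\ref{lem:sequence}(4), $\|E\|_2^2$ tends to $0$ or to $1$. In the second case $\|Y_\rho-E\|_2\to0$, that is, $\|EV-VD_{j,\rho}\|_2\to0$. Since $\|V\|_2=1$, this contradicts Lemma~\ref{lem:flat}. So $\|E\|_2\to0$.

\medskip\noindent\emph{Step 2: $Y=Y_\rho$ is flat.}
The matrix $Y$ is normal, and $YY^*-1$ is, in $R$, a finite sum of letters of $\cL_j$. Let $r(x)=\sum_y|Y(x,y)|^2$, which is a diagonal entry of $YY^*$. By Step~1, the average of $|r(x)-1|^2$ tends to $0$. With $\mu(x)=\max_y|Y(x,y)|^2$, we have
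\[I(Y)\le\frac1q\sum_xr(x)\mu(x)\le\frac1q\sum_xr(x)^2\to1.\]
So $I(Y)$ tends to $0$ or to $1$, by Lemma~\ref{lem:sequence}(4).

Suppose that it tends to $1$. Then the average of $r(x)-\mu(x)$ tends to $0$. Let $N$ be obtained from $Y$ by keeping one largest entry in each row. Then $\|Y-N\|_2\to0$, and $N^*N$ is diagonal. Let $Q$ be the off-diagonal part of $Y^*Y$, which has bounded operator norm. We get
\[\|Q\|_2^2=\tau\big(Q\,(Y^*Y-N^*N)\big)\le\|Q\|\,\|Y-N\|_2\,\big(\|Y\|_2+\|N\|_2\big)\to0 .\]
Hence $\|YY^*-1\|_2\to0$. This is impossible, because the limiting law of $YY^*$ has no atoms. So $I(Y)\to0$, and $Y$ is flat by Lemma~\ref{lem:fourth}.

\medskip\noindent\emph{Step 3: separation.}
By Step~2, applied to all letters of $\cL_j$, the matrix $M=YY^*-1$ is flat. Its norm $\|M\|_2$ does not tend to $0$. For $c\in\cL_i$, the matrix $cc^*$ is diagonal and its limiting law has no atoms. By Lemma~\ref{lem:flat} and (R2), $cc^*$ and $YY^*$ do not commute in $R$. Lemma~\ref{lem:criterion} completes the proof.
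\end{proof}

\section{Explicit graphs}\label{app:apps}

For each corollary, we fix the prime $p$ and prove convergence of the mixed moments along $q=p^m$. The limits do not depend on $p$, and the entries are exponential sums whose parameters are bounded independently of $p$. Proposition~\ref{prop:uniform} with $m=1$ then gives the same limits as $p\to\infty$.

\subsection{Relabelled graphs}

\begin{proof}[Proof of Corollary~\ref{cor:relabel}]
Let $p$ be odd. The matrix $A$ is diagonalized by the additive characters, with eigenvalues $\lambda(\xi)=\sum_t\chi(t^2-1)\psi(t\xi)$. We have $\lambda(0)=-1$. The equation $u+u^{-1}=2t$ has $1+\chi(t^2-1)$ solutions, so for $\xi\neq0$,
\[\lambda(\xi)=\sum_{u\ne0}\psi\big(\xi(u+u^{-1})/2\big)=\sqrt q\,\Kl(\xi^2/4).\]
The normalized Kloosterman sheaf has arithmetic and geometric monodromy group $\SL_2$~\cite[Chapter~11]{K88}. This group is connected, so it is unchanged by the pullback $\xi\mapsto\xi^2/4$. Thus $A/\sqrt q$ has norm at most $2$ and obeys the standard semicircle law.

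An eigenbasis of $A_c$ is given by the unitary algebraic matrix $V_c(x,\xi)=q^{-1/2}\psi(\xi\pi_c(x))$. For $c\ne c'$,
\[(V_c^*V_{c'})(\xi,\eta)=\frac1q\sum_x\psi\big(\eta\,\pi_{c'}(x)-\xi\,\pi_c(x)\big).\]
Unless $\xi=\eta=0$, the phase is a rational function with one or two simple poles, and Weil's bound gives $O(q^{-1/2})$. Hence $I(V_c^*V_{c'})\to0$, and Theorem~\ref{thm:bases} gives asymptotic freeness. Independent Wigner matrices are also asymptotically free and semicircular~\cite{MS17}, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
The previous proof gives the norm bound, the semicircle laws and freeness. So the limiting spectrum of the sum is the semicircle law of variance $5$.

Let $K\subset\F_q$ be the subfield with $\sqrt q$ elements. Each $\pi_c$ permutes $K$, and every element of $K$ is a square in $\F_q$. So every row of the $K\times K$ block of $A_c$ consists of ones, apart from two zeros. The Rayleigh quotient of $q^{-1/2}\sum_cA_c$ at the indicator vector of $K$ is therefore $5(1-2/\sqrt q)$.
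\end{proof}

\subsection{Induced subgraphs of the Paley graph}

\begin{proof}[Proof of Corollary~\ref{cor:subgraph}]
Let $V$ be obtained by adding $1/q$ to every entry of $S$. Then $V$ is a symmetric unitary algebraic matrix, $\|V-S\|_2\to0$, and $I(V)\to0$. Let $D=\diag(\Kl(x))$. By Theorem~\ref{thm:bases}, $D$ and $VDV$ are asymptotically free. By Lemma~\ref{lem:three}, the alphabets $\cL(D)$ and $\cL(VDV)$ are separated.

Consider a product in which $V$ alternates with letters of $\cL(D)$, and at least one letter occurs. Since $V^2=1$, it equals $X$ or $XV$, where $X$ is a nonempty reduced word in these two alphabets. By Theorem~\ref{thm:rigid} and (R3), its normalized trace tends to $0$. Also $\tau(V)\to0$. So $S$ and $D$ are asymptotically free, and the same holds as $p\to\infty$.

The semicircle law has no atoms. Hence the projection $1_J(D)$ can be approximated in $\|\cdot\|_2$ by polynomials in $D$ of uniformly bounded operator norm. So it too is asymptotically free from $S$. The spectrum of the induced subgraph is that of the compression of $S$ by this projection, and freeness determines its limit.
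\end{proof}

\subsection{An entry-wise product}

\begin{proof}[Proof of Corollary~\ref{cor:hadamard}]
Let $g_1(t)=t$, $g_2(t)=t-1$ and $g_3(t)=t(t-1)$, and define
\[W_i(x,y)=\frac{\chi(x-y)}q\sum_t\chi\big((t-x)(t-y)g_i(t)\big).\]
Except at $t=0,1$, the diagonal entry of $4\Pi-\mathrm{Id}$ at $t$ is $\sum_i\chi(g_i(t))$. So the entries of $Z\circ H-(W_1+W_2+W_3)$ are $O(1/q)$, and this difference does not affect the limiting spectrum. It suffices to show that the $W_i$ are algebraic matrices that obey the standard semicircle law and satisfy part~2 of Theorem~\ref{thm:main}.

\medskip\noindent\emph{Symmetry.}
Let $\gamma(t)=(at+b)/(ct+d)$, with $ad-bc=\pm1$, be one of the six maps that permute $\{0,1,\infty\}$. Since $\chi(-1)=1$,
\[\chi(\gamma x-\gamma y)=\chi(x-y)\,\chi(cx+d)\,\chi(cy+d).\]
These maps induce all permutations of the three functions $\chi\circ g_i$. Substituting $\gamma t$ for $t$ in the sum, the extra factors cancel. We get $W_i(\gamma x,\gamma y)=W_j(x,y)+O(1/q)$ for $x,y\notin\{0,1\}$, where $\chi\circ g_i\circ\gamma=\chi\circ g_j$. All entries of the $W_i$ are $O(q^{-1/2})$ by Weil's bound, so the omitted rows and columns have bounded norm and are negligible in $\|\cdot\|_2$. It is therefore enough to treat the matrix $W_1$ and the pair $(W_1,W_2)$. Note that $W_2(x,y)=W_1(1-x,1-y)$.

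\medskip\noindent\emph{The law of $W_1$.}
For $x,y\ne0$, substituting $t=yu$ gives
\[W_1(x,y)=\frac{w(x/y)}{\sqrt q},\qquad w(s)=\frac{\chi(s-1)}{\sqrt q}\sum_u\chi\big(u(u-1)(u-s)\big).\]
So, apart from the row and column of $0$, $W_1$ is diagonalized by the multiplicative characters.

Up to sign, $w$ is the trace function of the Legendre sheaf, twisted by $\chi(s-1)$ and normalized to weight $0$. This sheaf is tame and geometrically irreducible, of rank $2$. Its only singularity on $\mathbb G_m$ is $s=1$, where the local monodromy is minus a unipotent matrix and so has no invariants. It therefore defines an object $N$ of dimension $2$ in Katz's Tannakian category of perverse sheaves on $\mathbb G_m$, and the eigenvalues of $W_1$ are bounded by Deligne's theorem. The object $N$ is arithmetically self-dual, because $w$ is real and $w(1/s)=w(s)$. It is not geometrically isomorphic to a nontrivial multiplicative translate of itself, because it has exactly one singularity on $\mathbb G_m$.

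By~\cite[Theorem~14.1]{K12}, an object with these properties has arithmetic and geometric Tannakian group $\SL_2$. By~\cite[Theorem~7.2]{K12}, its Mellin transforms are equidistributed like traces in $\mathrm{SU}(2)$. So $W_1$ obeys the standard semicircle law.

\medskip\noindent\emph{The squares do not commute.}
The object $\mathrm{Sym}^2N$ is geometrically irreducible of dimension $3$. It is thus given by a geometrically irreducible middle extension sheaf, whose trace function, normalized to weight $0$, we call $k$. Up to sign and a matrix of bounded rank and norm, $W_2^2-1$ equals
\[Y(x,y)=q^{-1/2}\,k\Big(\frac{1-x}{1-y}\Big)\qquad(x,y\ne1).\]
For multiplicative characters $\theta,\theta'$, the sheaf with trace function $\theta(s)\theta'(1-s)$ has Tannakian dimension at most $1$. So it is not geometrically isomorphic to the sheaf of $k$, and Deligne's theorem gives
\[\sum_sk(s)\,\theta(s)\,\theta'(1-s)=O(\sqrt q),\]
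uniformly in $\theta$ and $\theta'$.

Let $\eta,\eta'$ be nontrivial multiplicative characters. Substituting $x=1-s+sy$, the corresponding entry of $Y$ in the orthonormal basis of characters is
\[\frac1{(q-1)\sqrt q}\sum_{s\ne0}k(s)\sum_{y\ne1}\bar\eta(1-s+sy)\,\eta'(y).\]
The term $s=1$ contributes $O(q^{-1/2})$. For $s\ne1$, substitute $y=(1-s)v/s$. The inner sum becomes
\[(\bar\eta\eta')(1-s)\,\bar\eta'(s)\sum_v\bar\eta(1+v)\eta'(v)\ -\ 1.\]
The Jacobi sum over $v$ does not depend on $s$ and has modulus at most $\sqrt q$. Hence the entry is $O(q^{-1/2})$.

Only boundedly many rows and columns have been left out, so $W_2^2-1$ is flat in this basis. Moreover $\|W_2^2-1\|_2\to1$. In the same basis, $W_1^2$ is diagonal up to a negligible error, and its limiting law has no atoms. By Lemma~\ref{lem:flat}, $\|W_1^2W_2^2-W_2^2W_1^2\|_2$ does not tend to $0$.

By part~1 of Theorem~\ref{thm:main}, all three $\kappa_{ij}$ equal $3$. So $W_1,W_2,W_3$ are asymptotically free, and their sum obeys the semicircle law of variance $3$.
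\end{proof}

\end{document}
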